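# CONCEPT RIGIDITY: NARROW CONES, INDEPENDENT RULERS, AND PIECEWISE ADDITIVITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The usual evidence that a model represents concepts linearly is a cosine: replacing one word by another moves the hidden state in nearly the same direction in most sentences. The usual application is a sum, in which concept vectors are added as though each had a fixed length. We determine how far the first justifies the second when many concepts vary together. Suppose that the positions of a sentence have bounded dependence, that directions belonging to different positions are uniformly linearly independent, and that all but a small fraction of edits have effects of bounded size. We prove that a mean cosine close to one then forces the representation to be *piecewise additive*. The sentences split into cells, a random edit rarely leaves its cell, and within the cells the state is close in mean square to a sum of one vector per word. The normalised bounds do not depend on the number of positions, the vocabulary or the dimension. The cells cannot be removed: some representations with mean cosine arbitrarily close to one need exponentially many additive pieces. When positions are independent and deviations are weighted by the squared size of each effect, one additive map suffices, with a sharp constant that needs only pairwise separated directions. In that setting, one path between two random sentences estimates all Shapley shares with a weighted mean-square error that does not grow with the number of edits.

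## 1 INTRODUCTION

Take the sentence *The tired pilot lands the plane* and replace *pilot* by *robot*. Repeat the replacement after changing *tired* to *young*, then *plane* to *glider*, and so on through all combinations of the other words. Suppose the hidden state almost always moves in nearly the same direction, and that the same holds for every other replacement. We ask whether the state must also move by nearly the same *amount*, so that many replacements made together produce the sum of their separate effects.

These are the two meanings of a linear representation. Park et al. (2024) require counterfactual differences to share a direction, and experiments test this by a mean cosine (Bernardi et al., 2020; Sonthalia et al., 2026). Trager et al. (2023) require the differences to be equal, which is what arithmetic with steering vectors relies on (Turner et al., 2023). Anonymous (2026) brings the two together on a lattice of edited sentences. That paper describes the effects of an edit as a cone around a *ruler*, measures cosines of 0.87–0.95 across the lattice, and reads the Shapley shares of the edits from a single path, called a *walker*. Its central assumption has a direction part and a magnitude part. When the magnitude part fails, its error bound retains an interaction term that is measured but not bounded.

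For exact directions, the magnitude part is automatic. Two edits form a quadrilateral with parallel opposite sides, and this is a parallelogram if the two rulers differ. The argument breaks down for a mean cosine on a large lattice. Errors accumulate along the $K$ edits that separate two sentences. Moreover, a cosine ignores length, so a small fraction of edges may have arbitrarily large effects, and a typical path meets many of them once $K$ is large.

We show that a rigid structure survives for every $K$. The exceptional edges may divide the lattice into cells, but inside the cells the directions determine the lengths.

**Contributions.**

1. **Piecewise additivity** (§3). Under bounded dependence between positions and uniformly independent rulers, narrow cones force effect vectors to be nearly constant on the cells of a partition that cuts few edges (Theorem 3.2). If typical effects are also bounded, the state itself is nearly additive on such cells (Theorem 3.3). Nothing is assumed about the effects on the exceptional edges.
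2. **The need for cells** (§4.1). Every partition that cuts few edges is compatible with narrow cones, and exponentially many additive pieces can be necessary.
3. **A test for global additivity** (§4.2–4.3). For independent positions and pairwise separated rulers, a size-weighted opening bounds the total interaction with a sharp constant. It also bounds the error of one walker between random endpoints. For prescribed endpoints we give a counterexample.

## 2 THE GEOMETRY OF A LATTICE OF SENTENCES

### 2.1 From sentences to edges

A sentence has $K\ge2$ *slots*, and slot $k$ holds a word from a finite set $\Omega_k$. A "word" may be any value of a concept, and a chain of edits acting on one word is a single slot with several values. Let $\mu$ be a strictly positive distribution on $\Omega=\prod_k\Omega_k$. Write $q_k$ for the marginal law of slot $k$, and $\mu_k(\cdot\mid x)$ for its law given the other slots of $x$.

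**Definition 2.1 (Dependence).** *Let $J_{kl}$ be the largest value of $|\log\mu_k(v\mid x)-\log\mu_k(v\mid x')|$ over words $v$ and sentences $x,x'$ that differ only in slot $l$. The* dependence *$J$ of $\mu$ is the largest row or column sum of $(J_{kl})$.*

Independent slots, as in a full factorial experiment, have $J=0$. Bigram models with bounded pair potentials and Ising models with bounded total coupling per site have $J$ bounded independently of $K$. We never require $J$ to be small, so $\mu$ may have well separated phases. Since $q_k$ is an average of the conditional laws,

$$e^{-J}q_k(v)\le\mu_k(v\mid x)\le e^{J}q_k(v).\tag{1}$$

A *representation* is any map $f:\Omega\to\mathbb R^d$, such as the residual stream in a fixed context or its average over contexts. It is *additive* if $f(x)=c+\sum_kc_k(x_k)$.

**Definition 2.2 (Effect, edge, random edit).** *Let $x^{k\to v}$ be $x$ with the word $v$ in slot $k$. The* effect *of replacing $v$ by $w$ is*

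$$\Delta_k(x;v,w):=f(x^{k\to w})-f(x^{k\to v}),$$

*which does not depend on $x_k$. An* edge *is an unordered pair of sentences that differ in exactly one slot. A* random edit *$(X,I,X')$ draws $X\sim\mu$ and a uniform slot $I$, and obtains $X'$ by redrawing that slot from $\mu_I(\cdot\mid X)$.*

Given $I$, the pair $(X,X')$ is exchangeable.

### 2.2 Ruler, outliers and opening

**Definition 2.3 (Ruler, outliers, opening).** *A system of* rulers *assigns to each replacement a subspace $V_k(v,w)=V_k(w,v)$ of $\mathbb R^d$, with $V_k(v,v)=\{0\}$. Let $\Delta_k^\perp(x;v,w)$ be the component of the effect orthogonal to its ruler. Fix any set $\mathcal B$ of edges, called* outliers*. Their* mass *$\delta$ and the* opening *$\theta$ of the remaining edges are given by*

$$\delta:=\Pr\big(\{X,X'\}\in\mathcal B\big),\qquad\theta^2:=\mathbb E\Big[\|\Delta_I^\perp(X;X_I,X_I')\|^2\,\mathbf 1_{\{X,X'\}\notin\mathcal B}\Big].$$

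Each pair of words has its own ruler, so synonyms need not share a direction. A ruler may also have several dimensions, as in Engels et al. (2025).

Suppose the rulers are oriented lines, and let $s$ be the mean cosine between a nonzero random effect and its ruler. Choose the unit of length so that few effects are longer than one, and let those be the outliers. Since $\sin^2\le2(1-\cos)$,

$$\theta^2\le2(1-s).\tag{2}$$

A mean cosine and a quantile of the effect sizes therefore control both parameters.

We write $\|a\|_\wedge:=\min(1,\|a\|)$, which satisfies the triangle inequality, and $h(\delta):=-\delta\log\delta-(1-\delta)\log(1-\delta)$. Logarithms are natural. The letter $C$ denotes an absolute constant, and $C_J$ a constant that depends only on $J$.

## 3 THE CELLS AND THEIR WALKER

### 3.1 Independent rulers

Directions say nothing about lengths if all rulers coincide, so some separation is needed.

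**Assumption 3.1 (Independent rulers).** *There is $\lambda\in(0,1]$ such that, for all sentences $x,z$ and all vectors $a_k\in V_k(x_k,z_k)$,*

$$\Big\|\sum_ka_k\Big\|^2\ge\lambda\sum_k\|a_k\|^2.$$

The condition involves one ruler per slot at a time, so it permits far more concepts than dimensions. For example, give each of $M$ words per slot an independent standard Gaussian vector, and let the rulers be spanned by their differences. Singular value bounds (Vershynin, 2018, Theorem 4.6.1) and a union bound over the $M^{2K}$ pairs give $\lambda\ge1/2$ with high probability when $d\ge CK\log M$.

For $\delta\le1/2$, the *defect* of the representation is

$$\varepsilon:=\theta^2/\lambda+h(\delta).$$

### 3.2 Cells and anchors

A map $\alpha:\Omega\to\Omega$ assigns an *anchor* to each sentence. Its fibres are the *cells*, and

$$\operatorname{cut}(\alpha):=\Pr\big(\alpha(X)\ne\alpha(X')\big).$$

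We compare the effects at two sentences by the pseudometrics

$$D_k(x,y)^2:=\mathbb E_{v,w\sim q_k}\|\Delta_k(x;v,w)-\Delta_k(y;v,w)\|_\wedge^2,\qquad D(x,y)^2:=\frac1K\sum_kD_k(x,y)^2,$$

where $v$ and $w$ are independent.

**Theorem 3.2 (Directions determine lengths on cells).** *Let Assumption 3.1 hold and let $\delta\le1/2$. There is an anchor map $\alpha$ with*

$$\operatorname{cut}(\alpha)\le C_J\,\varepsilon^{1/8},\qquad\mathbb E\,D(X,\alpha(X))^2\le C_J\,\varepsilon^{1/8}.$$

*If the slots are independent, the two bounds can be replaced by $C\,h(\delta)^{1/3}$ and $C\varepsilon$.*

**Theorem 3.3 (Piecewise additivity).** *Let Assumption 3.1 hold, let $\delta\le1/2$, and suppose that every edge outside $\mathcal B$ has an effect of norm at most one. There are an anchor map $\alpha'$ and additive maps $(G_u)_{u\in\Omega}$ such that $\operatorname{cut}(\alpha')\le C_J\,\varepsilon^{1/33}$ and, with $G:=G_{\alpha'(X)}$,*

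$$\mathbb E\big\|(f-G)(X')-(f-G)(X)\big\|_\wedge^2+\frac1K\,\mathbb E\|f(X)-G(X)\|^2\le C_J\,\varepsilon^{1/33}.\tag{3}$$

*If the slots are independent, the bound on the cut can be replaced by $C\delta^{1/10}$, and the right side of (3) by $C(\theta^2/\lambda+\delta^{1/4})$.*

The proofs are in Appendices A–C. The first term of (3) is the error in predicting a single edit. The second is the error in predicting the whole state, on the scale $\sqrt K$ of a sum of $K$ orthogonal unit effects. This second error is not truncated, although the outliers may be arbitrarily large.

A small cut forces the cells to be large. With independent slots, $X_I$ is independent of $X'$ given $I$. The law of a word given its cell is therefore within $\operatorname{cut}(\alpha')$ of its unconditional law in total variation, on average over cells and slots. Two sentences drawn from one cell thus differ in almost as many slots as two unrelated sentences. By (3), their states still differ by approximately the sum of one fixed vector per replacement.

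### 3.3 A walker that avoids outliers

The anchor of a sentence will be the endpoint of a walk that starts there.

**Definition 3.4 (Cautious walker).** *A* step *at slot $k$ from $x$ draws a proposal $z\sim\mu_k(\cdot\mid x)$ and moves to $x^{k\to z}$. If this move would cross an outlier, the step is* refused *and the walker stays at $x$. A* sweep *makes one step at every slot, in a uniformly random order. The walker starts at $X^0\sim\mu$, makes $N$ sweeps with independent orders, and is at $X^t$ after $t$ steps.*

Each step is reversible for $\mu$. Hence $X^t\sim\mu$ for all $t$, even given the orders.

**Proposition 3.5 (A sweep preserves the effects).** *Let Assumption 3.1 hold and let $\delta\le1/2$. For $0\le t\le K$,*

$$\big(\mathbb E\,D(X^t,X^K)^2\big)^{1/2}\le144\,e^{3J/2}\sqrt\varepsilon.$$

**Proposition 3.6 (Neighbours can share an endpoint).** *Let $\mathcal B$ have any mass $\delta$, let $N\ge1$, and put $\kappa=(1+J+2\log(N+1))/N$. There are a random time $\tau<NK$, independent of the walk, and a random anchor map $\alpha$, independent of $X$, such that $(X,\alpha(X))$ has the law of $(X^\tau,X^{NK})$ and*

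$$\mathbb E\operatorname{cut}(\alpha)\le8\delta+14\kappa^{1/3}.$$

*If $J=0$ and $N=1$, this also holds with $\kappa=h(\delta)$.*

Proposition 3.5 rests on two facts. The off-ruler errors of a sweep sum to order $\theta\sqrt K$ rather than $\theta K$, so the endpoints nearly determine the effect of each step. Yet the endpoints say little about *when* each step was taken. An effect that the endpoints determine, and that could have occurred at almost any time, must be nearly the same throughout the sweep.

## 4 ONE CELL OR MANY

### 4.1 Many cells are needed

Take any partition with cut $\delta$. On each cell choose any additive map whose effects lie along the rulers, and declare the cut edges to be outliers. The opening is then zero, so narrow cones allow every partition with a small cut. The pieces can also be far from one another.

**Proposition 4.1 (A mean cosine does not certify global additivity).** *Let $b\ge3$ be odd, let $K=nb$, and let $\mu$ be uniform on $\{\pm1\}^K$. There is a representation with orthonormal rulers and mean cosine $s\ge1-2b^{-1/2}$ that satisfies the hypotheses of Theorem 3.3 with $\theta=0$ and $\delta\le b^{-1/2}/2$, and has the following properties.*

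1. *Every additive map $G$ has $\mathbb E\|f(X)-G(X)\|^2\ge(1-1/b)K/64$.*
2. *If $G$ is chosen, as any function of $X$, from a list of at most $\frac12e^{n/512}$ additive maps, then the first term of (3) is at least $1/128-b^{-1/2}$.*

The proofs for this section are in Appendix D. In the other direction, on the uniform cube the chain rule bounds the entropy of any anchor by $\sum_k\mathsf H(\alpha(X)\mid X_{-k})=2K\operatorname{cut}(\alpha)\log2$. As the defect tends to zero, Theorem 3.3 therefore covers all but a vanishing fraction of the $2^K$ sentences with $2^{o(K)}$ cells.

### 4.2 One cell when large effects are counted

The example exploits the fact that a cosine gives an enormous effect the same weight as an ordinary one. Now let the slots be independent and declare no outliers. Define the *energy* and the *weighted opening* of a nonconstant $f$ by

$$\mathcal E(f):=K\,\mathbb E\|f(X')-f(X)\|^2,\qquad\vartheta^2:=K\theta^2/\mathcal E(f).$$

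Thus $\vartheta^2$ is the mean squared sine of the angle to the ruler, with each effect weighted by its squared norm. Let $f_{\rm add}$ be the $L^2(\mu)$ projection of $f$ onto the additive maps. Let $\rho$ be the largest cosine between vectors in rulers of two different slots.

**Theorem 4.2 (The weighted opening bounds the interaction).** *If the slots are independent, $\mathcal B=\emptyset$ and $\rho<1$, then*

$$\mathcal E(f-f_{\rm add})\le\frac{2\vartheta^2}{1-\rho}\,\mathcal E(f).$$

*The constant $2/(1-\rho)$ is optimal for every $K\ge2$ and every $\rho\in[0,1)$.*

Assumption 3.1 is not needed here, so even the number of slots may greatly exceed $d$.

### 4.3 What one walker reads

Given sentences $x,z$ and an order $\pi$, replace the words of $x$ by those of $z$ one at a time. Let $\Delta^*=f(z)-f(x)$, and let $\Delta_{\pi,k}$ be the effect of the step at slot $k$. The readout of Anonymous (2026) is $\hat w_{\pi,k}=\langle\Delta_{\pi,k},\Delta^*\rangle/\|\Delta^*\|^2$. Its mean over uniform orders is the vector $\phi$ of Shapley shares.

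**Corollary 4.3 (Random endpoints).** *In the setting of Theorem 4.2, suppose that $\beta:=2\vartheta^2/(1-\rho)<1$. Draw the two endpoints independently from $\mu$, and let $\bar w$ be the mean readout of $m$ independent uniform orders. Then*

$$\frac{\mathbb E\big[\|\Delta^*\|^2\sum_k(\bar w_k-\phi_k)^2\big]}{\mathbb E\|\Delta^*\|^2}\le\frac{\beta}{(1-\beta)m},$$

*where pairs with $\Delta^*=0$ contribute zero.*

This bounds the error of all $K$ shares together, without assuming that magnitudes are constant. The randomness of the endpoints cannot be dropped.

**Proposition 4.4 (Prescribed endpoints).** *For every $n\ge1$ there is a representation of $\{0,1\}^{n+1}$ with orthonormal rulers in which every effect is within angle $n^{-1/2}$ of its ruler, while one coordinate of the readout from $0\cdots0$ to $1\cdots1$ has standard deviation above $0.11$.*

## 5 RELATED WORK

**Directional and additive linearity.** The lattice, rulers, walkers and shares come from Anonymous (2026), whose readout is an instance of permutation sampling (Castro et al., 2009). Trager et al. (2023) prove an exact rigidity statement: order-disentanglement against all readout directions forces an embedding to be additive. Uselis et al. (2026) derive linear structure from requirements of compositional generalisation. Yang et al. (2026) express the cosine through the interaction for two binary concepts with orthogonal Fourier components. Theorem 4.2 gives an inequality of this kind for any number of concepts and without orthogonality. Sonthalia et al. (2026) distinguish directional from additive linearity and observe directions that vary between prescribed visual regimes. Our cells are a conclusion rather than an input, and they arise even when the directions are shared globally.

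**Direct product tests and piecewise rigidity.** For independent slots, orthogonal rulers and $\theta=0$, our hypothesis resembles a direct product test on adjacent inputs. The closest mathematical results are the local structure theorems for such tests (Impagliazzo et al., 2012; Dinur & Steurer, 2014; Dinur & Livni Navon, 2023). They likewise exploit a random choice of coordinates that the table cannot see. They compare discrete symbols under a product measure and give structure on restrictions of the domain. We allow Euclidean error on every edge, overcomplete rulers and dependent slots, and we obtain a partition with a small boundary. The form of the conclusion follows piecewise rigidity in elasticity (Chambolle et al., 2007; Friedrich, 2016), where the domain has fixed dimension. Here the dimension of the domain is $K$, and the point is that the constants do not depend on it.

**Random walks and entropy.** Lemma A.1 is a version, for a changing sequence of kernels, of the Markov type inequality of Ball (1992) and Naor et al. (2006). Using entropy to compare walks from neighbouring points is familiar from Benjamini et al. (2015). The final rounding is the correlated sampling of Kleinberg & Tardos (2002) and Holenstein (2009).

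## 6 CONCLUSION

**Limitations.** Theorems 3.2 and 3.3 are structural results. We do not claim that their exponents are optimal, and their constants are too large to be informative at the cosines measured so far. They exclude hard constraints between different slots. We have not determined whether pairwise separation can replace Assumption 3.1 when outliers are present, nor whether trained models use more than one cell.

Under bounded dependence, independent rulers and bounded typical effects, a high mean cosine establishes that a representation is piecewise additive, and it cannot establish global additivity. For independent slots and separated rulers, weighting the same measurements by squared effect size does establish global additivity. This second test needs no further evaluations of the model.

## A PROOF OF PROPOSITION 3.5

### A.1 Errors along a walk

**Lemma A.1.** *Run cautious steps from $X^0\sim\mu$ at any fixed sequence of $n$ slots. If $\omega(x,x')=-\omega(x',x)\in\mathbb R^d$ and $\omega_t:=\omega(X^{t-1},X^t)$, then*

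$$\mathbb E\Big\|\sum_{t=1}^n\omega_t\Big\|^2\le4\sum_{t=1}^n\mathbb E\|\omega_t\|^2.$$

*Proof.* Norms and inner products of functions are taken in $L^2(\mu)$. The kernel $Q_t$ of step $t$ is self-adjoint. Put

$$\mathcal D_t(\varphi)^2:=\mathbb E\|\varphi(X^t)-\varphi(X^{t-1})\|^2=2\langle\varphi,(1-Q_t)\varphi\rangle.$$

Refusing moves only decreases this quantity. Without refusals it is twice an expected conditional variance of $\varphi$, which is at most $2\|\varphi\|^2$. Hence $0\preceq Q_t\preceq1$, and therefore

$$\mathcal D_t(Q_t\varphi)\le\mathcal D_t(\varphi),\qquad\|Q_t\varphi\|^2\le\|\varphi\|^2-\tfrac12\mathcal D_t(\varphi)^2.\tag{4}$$

Let $\theta_t^2=\mathbb E\|\omega_t\|^2$. The pair $(X^{t-1},X^t)$ is exchangeable and $\omega$ is antisymmetric, so

$$2\,\mathbb E\langle\omega_t,\varphi(X^t)\rangle=-2\,\mathbb E\langle\omega_t,\varphi(X^{t-1})\rangle=\mathbb E\langle\omega_t,\varphi(X^t)-\varphi(X^{t-1})\rangle.\tag{5}$$

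This quantity has absolute value at most $\theta_t\mathcal D_t(\varphi)$.

Let $r_t(x)=\mathbb E[\sum_{j>t}\omega_j\mid X^t=x]$. Then $r_n=0$ and $r_{t-1}=\mathbb E[\omega_t\mid X^{t-1}=\cdot\,]+Q_tr_t$. Expanding the square and using (4) and (5) gives

$$\|r_{t-1}\|^2\le\theta_t^2+\theta_t\mathcal D_t(r_t)+\|r_t\|^2-\tfrac12\mathcal D_t(r_t)^2.$$

Put $\Theta^2=\sum_t\theta_t^2$ and $S^2=\sum_t\mathcal D_t(r_t)^2$. Summing over $t$ gives $S^2/2\le\Theta^2+\Theta S$, so $S\le3\Theta$. By the Markov property and (5),

$$\mathbb E\Big\|\sum_t\omega_t\Big\|^2=\Theta^2+2\sum_t\mathbb E\langle\omega_t,r_t(X^t)\rangle\le\Theta^2+\Theta S\le4\Theta^2.\qquad\square$$

### A.2 The order of a sweep

Consider one sweep with order $\pi$. Let $Z_k$ be the proposal at slot $k$, let $B$ be the set of refused slots, and put $W=(X^0,Z,B)$. Then $W$ determines $X^K$, and $(W,\pi_{\le t})$ determines $X^t$. Let $R_t$ be the set of the $K-t$ slots that remain after $t$ steps.

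**Lemma A.2.** *For $0\le t<K$, let $L_t(k)\in[0,1]$ be a function of $(W,\pi_{\le t},k)$, and put $\ell_t:=\mathbb E\,\frac1{K-t}\sum_{k\in R_t}L_t(k)^2$. Then*

$$\sum_t\ell_t\le2e^{2J}\Big(\sum_t\mathbb E\,L_t(\pi(t+1))^2+Kh(\delta)\Big).$$

*Proof.* Let $P$ be the law of $(W,\pi)$. Let $\tilde P$ be its law for a walker that ignores $\mathcal B$ and instead refuses each slot independently with probability $\delta$. Write

$$\Lambda(W,\pi):=\prod_{t=1}^K\mu_{\pi(t)}\big(Z_{\pi(t)}\mid X^{t-1}\big).$$

On the support of $P$ we have $P=\mu(X^0)\Lambda/K!$ and $\tilde P=\delta^{|B|}(1-\delta)^{K-|B|}P$. By stationarity $\mathbb E|B|=\delta K$, so $\mathrm{KL}(P\|\tilde P)=Kh(\delta)$. Let $p_t$ and $\tilde p_t$ be the laws of $\pi(t+1)$ given $(W,\pi_{\le t})$ under $P$ and $\tilde P$. The chain rule gives

$$\sum_t\mathbb E\,\mathrm{KL}(p_t\|\tilde p_t)\le Kh(\delta).\tag{6}$$

Fix $W$, $\pi_{\le t}$ and $k\in R_t$. Under $\tilde P$, the completions of $\pi_{\le t}$ have probabilities proportional to $\Lambda$. Modify a completion by moving $k$ to position $t+1$, keeping the relative order of the other slots. The logarithm of the factor for $k$ changes by at most $\sum_lJ_{kl}\le J$. For each slot $l$ that $k$ passes, the logarithm of its factor changes by at most $J_{lk}$. No other factor changes, so the new value of $\Lambda$ is at least $e^{-2J}$ times the old one. The modification is $(K-t)$-to-one, and hence

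$$\tilde p_t(k)\ge e^{-2J}/(K-t).\tag{7}$$

Finally, $\tilde p\le2p+2(\sqrt p-\sqrt{\tilde p})^2$ pointwise, and $\sum(\sqrt p-\sqrt{\tilde p})^2\le\mathrm{KL}(p\|\tilde p)$. Since $L_t\le1$,

$$\sum_k\tilde p_t(k)L_t(k)^2\le2\sum_kp_t(k)L_t(k)^2+2\,\mathrm{KL}(p_t\|\tilde p_t).$$

Take expectations, sum over $t$, and use (6) and (7). $\square$

### A.3 From endpoints to effects

**The endpoints determine the steps.** Write $f(X^t)-f(X^{t-1})=a_t+\omega_t$, where $a_t$ is the projection onto $V_k(X^0_k,Z_k)$ for $k=\pi(t)$. Both terms vanish on a refused step. The off-ruler component is antisymmetric on edges, and $\sum_t\mathbb E\|\omega_t\|^2=K\theta^2$. Lemma A.1, applied given $\pi$, yields $\mathbb E\|\sum_t\omega_t\|^2\le4K\theta^2$.

By Assumption 3.1 the sum of the spaces $V_k(X^0_k,Z_k)$ is direct. Write the orthogonal projection of $f(X^K)-f(X^0)$ onto this sum as $\sum_kA_k$, with $A_k\in V_k(X^0_k,Z_k)$. Each $A_k$ is a function of $W$ alone. The vector $\sum_t(A_{\pi(t)}-a_t)$ is the projection of $\sum_t\omega_t$, so

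$$\mathbb E\sum_t\|A_{\pi(t)}-a_t\|^2\le4K\theta^2/\lambda.$$

**They also determine the steps not yet taken.** For $k\in R_t$, set

$$L_t(k):=\|\Delta_k(X^t;X^0_k,Z_k)-A_k\|_\wedge.$$

If $k=\pi(t+1)$ is not refused, orthogonality gives $L_t(k)^2\le\|a_{t+1}-A_k\|^2+\|\omega_{t+1}\|^2$. Therefore $\sum_t\mathbb E\,L_t(\pi(t+1))^2\le K(\delta+5\theta^2/\lambda)$. Since $\delta\le h(\delta)$ for $\delta\le1/2$, Lemma A.2 gives

$$\sum_t\ell_t\le10\,e^{2J}K\varepsilon.\tag{8}$$

**The effects of an untouched slot barely drift.** Let $0\le n<K$ and $0\le t\le K-n$, and let $j$ be a position outside $\{t+1,\dots,t+n\}$. The sentence $X^t\sim\mu$ is independent of $\pi$. So the law of $(X^t,X^{t+n},\pi(j))$ depends only on $n$, and we may define

$$\psi(n)^2:=\mathbb E\,D_{\pi(j)}(X^t,X^{t+n})^2.$$

Taking $j=K$ and using Minkowski's inequality shows that $\psi(n+n')\le\psi(n)+\psi(n')$ when $n+n'<K$.

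For any word $v_0$ we have $\Delta_k(\cdot\,;v,w)=\Delta_k(\cdot\,;v_0,w)-\Delta_k(\cdot\,;v_0,v)$, so

$$D_k(x,y)^2\le4\,\mathbb E_{w\sim q_k}\|\Delta_k(x;v_0,w)-\Delta_k(y;v_0,w)\|_\wedge^2.$$

Take $j>t+n$, $k=\pi(j)$ and $v_0=X^0_k$. Given $\pi$ and the first $t+n$ steps of the walk, including its start, the law of $Z_k$ is at least $e^{-J}q_k$ by (1). Replacing $w$ by $Z_k$ and comparing both effects with $A_k$ gives

$$\psi(n)^2\le8e^J\,\mathbb E\big[L_t(\pi(j))^2+L_{t+n}(\pi(j))^2\big].$$

Summing over $j>t+n$ gives $(K-t-n)\psi(n)^2\le8e^JK(\ell_t+\ell_{t+n})$. Now sum over $0\le t<K-n$. If $n\le K/2$, the coefficients on the left total at least $K^2/8$, so (8) gives $\psi(n)^2\le1280\,e^{3J}\varepsilon$. Every $n<K$ is a sum of two nonnegative integers that are at most $K/2$. Thus

$$\psi(n)\le72\,e^{3J/2}\sqrt\varepsilon\qquad(0\le n<K).$$

**A step does not change the effects of its own slot.** Fix $t$ and a position $j$, and let $k=\pi(j)$. If $j\le t$, the $L^2$ norm of $D_k(X^t,X^K)$ is $\psi(K-t)$. If $j>t$, then $D_k(X^{j-1},X^j)=0$, so this norm is at most $\psi(j-1-t)+\psi(K-j)$. Averaging the squares over $j$ proves the proposition. $\square$

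## B PROOF OF PROPOSITION 3.6

We may assume $\kappa\le1$. Let $U=X^{NK}$, and let $k_t$ be the slot of step $t$. We write $\mathsf H$ for entropy, $\mathsf I$ for mutual information and $\mathrm{TV}$ for total variation distance.

**The endpoint carries little information per step.** Generate the proposals by rejection sampling. For each sweep and slot $k$, take an independent list of i.i.d. pairs $(v_i,r_i)$, with $v_i\sim q_k$ and $r_i$ independently uniform on $[0,1]$. At the sentence $x$, propose the first $v_i$ with $r_i\le e^{-J}\mu_k(v_i\mid x)/q_k(v_i)$. By (1) this proposal has the right law, and its index is geometric with mean $e^J$. Let $\Xi$ consist of $X^0$ and all the lists. It is independent of the orders, and $(\Xi,k_{\le t})$ determines $X^t$.

Given $\Xi$, the word $U_k$ is specified by two numbers. The first is the last sweep in which slot $k$ was not refused, or zero if there is none. The second is the index of the proposal in that sweep, or one if there is none. The index has mean at most $Ne^J$, and a positive integer variable of mean $M$ has entropy at most $1+\log M$. Hence

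$$\mathsf H(U\mid\Xi)\le\kappa NK.$$

If $J=0$ and $N=1$, the first candidate is always proposed. Then $U$ is determined by $\Xi$ and the refused set $B$, and $\mathsf H(B)\le Kh(\delta)$, so the same inequality holds with $\kappa=h(\delta)$.

Put $\kappa_t=\mathsf I(k_{t+1};U\mid\Xi,k_{\le t})$. The chain rule gives $\sum_t\kappa_t\le\kappa NK$.

**Early in a sweep, the next slot is nearly uniform given the endpoint.** Let $P_t$ be the law of $(X^t,I,U)$, where $I$ is an independent uniform slot. Let $P_t'$ be the law of $(X^t,k_{t+1},U)$. Write $t=nK+j$ with $0\le j<K$. Given $(\Xi,k_{\le t})$, the next slot is uniform on $K-j$ slots. The inequalities of Pinsker and Jensen give

$$\mathrm{TV}(P_t,P_t')\le j/K+\sqrt{\kappa_t/2}.\tag{9}$$

**The next step forgets the word it replaces.** Let $\mathsf R$ be the kernel on triples $(x,k,u)$ that redraws $x_k$ from $\mu_k(\cdot\mid x)$. Obtain $\tilde X$ from $X^t$ by redrawing slot $k_{t+1}$ in this way. Run the remaining steps from $\tilde X$ with the same orders and lists, and call the endpoint $\tilde U$. Then $(\tilde X,k_{t+1},\tilde U)$ has law $P_t'$, while $(\tilde X,k_{t+1},U)$ has law $\mathsf RP_t'$.

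The two walkers receive the same proposal at step $t+1$, and each refuses it with probability $\delta$. If neither refuses, they coincide from then on. So $\mathrm{TV}(P_t',\mathsf RP_t')\le2\delta$. Since $\mathsf R$ contracts total variation, (9) gives

$$\mathrm{TV}(P_t,\mathsf RP_t)\le2\delta+2j/K+\sqrt{2\kappa_t}.$$

Let $\eta=\kappa^{1/3}$ and $m=\max(1,\lceil\eta K\rceil)$. Choose $\tau$ uniformly among the times $nK+j$ with $0\le n<N$ and $0\le j<m$. Then $j/K\le\eta$ and $\mathbb E\kappa_\tau\le\kappa K/m\le\eta^2$. The law $\bar P$ of $(X^\tau,I,U)$ therefore satisfies

$$\mathrm{TV}(\bar P,\mathsf R\bar P)\le2\delta+3.5\,\eta.$$

Let $\nu_x$ be the law of $U$ given $X^\tau=x$, and put $\bar\nu_{x,k}=\sum_v\mu_k(v\mid x)\,\nu_{x^{k\to v}}$. Then $\bar P(x,k,u)=\mu(x)\nu_x(u)/K$ and $\mathsf R\bar P(x,k,u)=\mu(x)\bar\nu_{x,k}(u)/K$. The last display thus bounds $\mathbb E\,\mathrm{TV}(\nu_X,\bar\nu_{X,I})$. Since $\bar\nu_{X,I}=\bar\nu_{X',I}$,

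$$\mathbb E\,\mathrm{TV}(\nu_X,\nu_{X'})\le4\delta+7\eta.\tag{10}$$

**Shared randomness turns the endpoints into anchors.** Draw one i.i.d. sequence $(u_i,r_i)$, uniform on $\Omega\times[0,1]$. Let $\alpha(x)$ be the first $u_i$ with $r_i<\nu_x(u_i)$, so that $\alpha(x)\sim\nu_x$. Suppose $\mathrm{TV}(\nu_x,\nu_{x'})=T$. The first pair accepted for either sentence is accepted for both with probability $(1-T)/(1+T)\ge1-2T$. With (10), this proves the proposition. $\square$

## C PROOFS OF THEOREMS 3.2 AND 3.3

For the bounds with general $J$ we may assume $\varepsilon\le1$, since otherwise singleton cells and constant maps suffice. We may also assume $\varepsilon>0$. Indeed, the argument works with any positive upper bound in place of $\varepsilon$ and produces objects from a finite set, so we can pass to the limit.

**Theorem 3.2 follows by choosing the number of sweeps.** Take the random map of Proposition 3.6. Applying Proposition 3.5 to each sweep and using Minkowski's inequality gives $\mathbb E\,D(X^\tau,X^{NK})^2\le C_JN^2\varepsilon$. By Markov's inequality, some realisation of $\alpha$ has both its cut and its error within three times their means:

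$$\operatorname{cut}(\alpha)\le C(\delta+\kappa^{1/3}),\qquad\mathbb E\,D(X,\alpha(X))^2\le C_JN^2\varepsilon.$$

For $J=0$, take $N=1$ and $\kappa=h(\delta)$. In general, take $N=\lceil\varepsilon^{-3/7}\rceil$, so that $N^2\varepsilon\le4\varepsilon^{1/7}$ and $\kappa\le C_J\varepsilon^{3/8}$. $\square$

**The anchors supply additive maps.** We turn to Theorem 3.3. Fix $\alpha$ from Theorem 3.2, and write $\gamma=\operatorname{cut}(\alpha)$ and $\zeta=\mathbb E\,D(X,\alpha(X))^2$. Let $\operatorname{clip}$ be the nearest-point projection onto the unit ball, which is 1-Lipschitz. Draw independent reference words $v_k\sim q_k$, and define

$$g_u(x):=\sum_k\operatorname{clip}\Delta_k(u;v_k,x_k),\qquad F(x):=f(x)-g_{\alpha(x)}(x).$$

Each $g_u$ is additive. Let $\mathcal B'$ consist of $\mathcal B$ and the edges cut by $\alpha$. Its mass is $\delta'\le\delta+\gamma$.

**The residual changes little outside $\mathcal B'$.** Put

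$$\xi_k(x):=\Delta_k(x;v_k,x_k)-\operatorname{clip}\Delta_k(\alpha(x);v_k,x_k).$$

On an edge $\{x,x'\}\notin\mathcal B'$ in slot $k$, the difference $F(x')-F(x)$ equals $\xi_k(x')-\xi_k(x)$ and has norm at most 3. Its norm is therefore at most $3(\|\xi_k(x)\|_\wedge+\|\xi_k(x')\|_\wedge)$.

By (1), the pair $\{X,X^{I\to v_I}\}$ lies in $\mathcal B$ with probability at most $e^J\delta$. Otherwise its effect lies in the unit ball, and

$$\|\xi_I(X)\|\le\|\Delta_I(X;v_I,X_I)-\Delta_I(\alpha(X);v_I,X_I)\|.$$

In the truncated mean square of the right side, exchange $X$ and $X'$. We have $\Delta_I(X';\cdot,\cdot)=\Delta_I(X;\cdot,\cdot)$, and $\alpha(X')=\alpha(X)$ except with probability $\gamma$. Given $(X,I)$, the law of $X'_I$ is at most $e^Jq_I$. It follows that $\mathbb E\|\xi_I(X)\|_\wedge^2\le e^J\delta+\gamma+e^J\zeta$. We can thus fix reference words for which

$$\chi:=\mathbb E\big[\|F(X')-F(X)\|^2\,\mathbf 1_{\{X,X'\}\notin\mathcal B'}\big]\le36\,e^J(\delta+\gamma+\zeta).$$

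**A second walker makes the residual nearly constant.** Apply Proposition 3.6 to $\mathcal B'$ with $N'$ sweeps. Call the resulting map $\alpha'$ and its parameter $\kappa'$. This walker never leaves a cell of $\alpha$, so $\alpha(\alpha'(x))=\alpha(x)$ for all $x$. Each slot is visited at most $N'$ times. Lemma A.1, with $\omega(x,x')=F(x')-F(x)$ and conditioned on $\tau$ and the orders, gives

$$\mathbb E\|F(X)-F(\alpha'(X))\|^2\le4N'K\chi.$$

As before, fix a realisation of $\alpha'$ for which this error and the cut are within three times their means.

Define the additive maps $G_u:=F(u)+g_{\alpha(u)}$. With $G=G_{\alpha'(X)}$ we have $(f-G)(X)=F(X)-F(\alpha'(X))$. Outside $\mathcal B'$ we also have $(f-G)(X')-(f-G)(X)=F(X')-F(X)$. Consequently,

$$\text{left side of (3)}\le\delta'+13N'\chi,\qquad\operatorname{cut}(\alpha')\le C(\delta'+\kappa'^{1/3}).$$

In general $\delta'$ and $\chi$ are at most $C_J\varepsilon^{1/8}$. Taking $N'=\lceil\varepsilon^{-3/32}\rceil$ gives $N'\chi\le C_J\varepsilon^{1/32}$ and $\kappa'\le C_J\varepsilon^{1/11}$, which proves the general bounds.

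For $J=0$, take $N'=1$ and $\kappa'=h(\delta')$. Here $\delta'\le C\,h(\delta)^{1/3}$ and $\chi\le C(\theta^2/\lambda+h(\delta)^{1/3})$. The stated bounds follow from $h(p)\le Cp^{0.95}$ and $(0.95/3)^2>1/10$. $\square$

## D PROOFS FOR SECTION 4

**Block majorities prove Proposition 4.1.** Split the slots into $n$ blocks of size $b$, and let $\sigma_j(x)\in\{\pm1\}$ be the majority in block $j$. For $k$ in block $j$, set

$$f(x)_k=x_k\,(3+\sigma_j(x))/8.$$

The ruler of slot $k$ is the basis vector $\mathbf e_k$. The outliers are the edges that change a majority. They form a fraction $p=\binom{b-1}{(b-1)/2}2^{1-b}\le b^{-1/2}$ of the edges, so $\delta=p/2$. Every other edge has effect $(3+\sigma_j)\mathbf e_k/4$. Hence $\theta=0$ and $s\ge1-2p$.

The function $x_k\sigma_j$ is even, has mean $p$ and takes values in $\{\pm1\}$. Its squared distance from the additive functions is therefore $1-p^2$. This gives the first claim.

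For the second, fix an additive map with effects $w_k$, and define

$$E_j(\sigma)=\frac1b\sum_{k\text{ in block }j}\big\|(3+\sigma)\mathbf e_k/4-w_k\big\|_\wedge^2.$$

The triangle inequality gives $E_j(1)+E_j(-1)\ge1/8$. The majorities are independent uniform signs, so Hoeffding's inequality gives $\Pr(\frac1n\sum_jE_j(\sigma_j)\le1/32)\le e^{-n/512}$. With probability at least $1/2$, this average exceeds $1/32$ for every map on the list. Accounting for the outliers lowers the mean error by at most $p$, and a random edit changes its word with probability $1/2$. The first term of (3) is thus at least $\frac12(\frac1{64}-p)$. $\square$

**A rectangle is measured against two rulers.** We prove Theorem 4.2. Let $f=\sum_{S\subseteq[K]}f_S$ be the orthogonal decomposition of Efron & Stein (1981), in which $f_S$ depends only on the slots in $S$ and has mean zero in each of them. Then $f_{\rm add}=\sum_{|S|\le1}f_S$ and $\mathcal E(f)=2\sum_S|S|\,\|f_S\|^2$.

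Fix slots $k\ne l$, words $v,w\in\Omega_k$ and words $v',w'\in\Omega_l$. Let $\partial_k,\partial_l$ be the corresponding difference operators, and abbreviate the off-ruler components to $\Delta_k^\perp,\Delta_l^\perp$. For $t\in[0,1]$, let $T_t$ be the averaging operator that independently keeps each slot other than $k,l$ with probability $\sqrt t$ and redraws it otherwise.

The rulers do not depend on the other slots. So the components of $y=T_t\partial_k\partial_lf$ orthogonal to the two rulers are $T_t\partial_l\Delta_k^\perp$ and $T_t\partial_k\Delta_l^\perp$. The sum of the projections onto the two rulers has norm at most $1+\rho$. Hence, pointwise,

$$(1-\rho)\|y\|^2\le\|T_t\partial_l\Delta_k^\perp\|^2+\|T_t\partial_k\Delta_l^\perp\|^2.\tag{11}$$

**Integrating over the noise removes the dependence on $K$.** Average (11) over the sentence and over the four words, drawn independently from their marginals. The terms become

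$$\mathbb E\|y\|^2=4\sum_{S\ni k,l}t^{|S|-2}\|f_S\|^2,\qquad\mathbb E\|T_t\partial_l\Delta_k^\perp\|^2=2\,\mathbb E_{v,w}\sum_{S\ni l}t^{|S|-1}\|(\Delta_k^\perp)_S\|^2.$$

Integrate over $t\in[0,1]$ and sum over unordered pairs $\{k,l\}$. On the left, a set with $|S|\ge2$ receives weight $4\binom{|S|}2/(|S|-1)=2|S|$, so the total is $(1-\rho)\mathcal E(f-f_{\rm add})$. On the right, every nonconstant component of every $\Delta_k^\perp$ receives weight 2, so the total is at most $2K\theta^2=2\vartheta^2\mathcal E(f)$.

For equality, take two uniform signs and unit rulers $\gamma_1,\gamma_2$ with inner product $\rho$. Let $f=x_1\gamma_1+x_2\gamma_2+x_1x_2c$ with $c=\gamma_1+\gamma_2$. Then $\mathcal E(f-f_{\rm add})=4\|c\|^2$ and $K\theta^2=2(1-\rho)\|c\|^2$. Further slots that act additively along orthogonal rulers change neither quantity. $\square$

**Each step between random endpoints is a random edit.** For Corollary 4.3, let $r_{\pi,k}$ be the effect of the step at slot $k$ on $f-f_{\rm add}$. The contribution of $f_{\rm add}$ to $\hat w_{\pi,k}$ does not depend on $\pi$. Given the endpoints, Cauchy–Schwarz therefore gives

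$$\|\Delta^*\|^2\operatorname{Var}_\pi(\hat w_{\pi,k})\le\mathbb E_\pi\|r_{\pi,k}\|^2.$$

For every fixed order, the step at slot $k$ is distributed as a random edit of that slot. The numerator in the corollary is thus at most $\mathcal E(f-f_{\rm add})/m\le\beta\mathcal E(f)/m$. The denominator is $2\sum_{S\ne\emptyset}\|f_S\|^2\ge\mathcal E(f_{\rm add})\ge(1-\beta)\mathcal E(f)$. $\square$

**A gain that counts the edits proves Proposition 4.4.** Number the slots $0,\dots,n$ and set

$$f(x)=\sqrt n\,x_0\Big(1+\frac1n\sum_{k\ge1}x_k\Big)\mathbf e_0+\sum_{k\ge1}x_k\mathbf e_k.$$

The effect of slot $0$ is parallel to $\mathbf e_0$. The effect of slot $k\ge1$ is $\mathbf e_k+x_0\mathbf e_0/\sqrt n$, which is within angle $n^{-1/2}$ of $\mathbf e_k$. The composite effect is $2\sqrt n\,\mathbf e_0+\sum_{k\ge1}\mathbf e_k$, with squared norm $5n$.

If $T$ slots precede slot $0$, its readout is $\frac25(1+T/n)$. Since $T$ is uniform on $\{0,\dots,n\}$, the standard deviation of this readout is at least $2/(5\sqrt{12})>0.11$. $\square$
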